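\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RC}{\mathtt{RC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Optimal Bit Complexity for Decentralized Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits $n$ learners on a network must exchange to reach regret $\epsilon T$ in $d$-dimensional online convex optimization. Known methods, with or without compression, spend at least order $d/\epsilon^2$ bits per learner, and known lower bounds restrict the compressor, the encoder or the schedule. We prove that against an oblivious adversary, the answer for linear losses on the Euclidean ball is $\widetilde\Theta(d+\sqrt d/\epsilon)$ bits per learner on every connected network. For arbitrary convex Lipschitz losses we achieve $\tO(\sqrt d/\epsilon+d^{O(1)})$, which is optimal once $1/\epsilon$ exceeds a fixed polynomial in $d$. Over long horizons, regret $\tO(\sqrt T)$ therefore costs $\widetilde\Theta(\sqrt{dT})$ bits instead of $dT$. Our protocols combine compressed differences with momentum, in such a way that every difference that is expensive to transmit also earns negative regret. We also show that $d/\epsilon^2$ is the right order for deterministic protocols and for adversaries that see the current decision.
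\end{abstract}

\section{Introduction}
Decentralized online convex optimization (D-OCO) \citep{yan,wan24} models learning from streams that arrive at different sites. There are $n$ learners at the vertices of a connected graph. In round $t\in[T]$, learner $i$ commits to a point $w_i(t)$ of a convex set $\K\subseteq\R^d$ and is then shown a convex function $f_{t,i}$ that nobody else sees. With $f_t=\frac1n\sum_{j}f_{t,j}$, its \emph{regret} is
\begin{equation*}
\Reg(T,i)=\sum_{t=1}^T f_t(w_i(t))-\min_{w\in\K}\sum_{t=1}^T f_t(w).
\end{equation*}
We average the local losses, so bounds quoted from papers that sum them are divided by $n$.

A long line of work lowers the communication of D-OCO by compressing every message. Most recently, \citet{ascent} obtain regret $\tO(\omega^{-1/2}\rho^{-1/4}\sqrt T)$, where $\omega$ is the contraction factor of the compressor and $\rho$ is the spectral gap of the network. Standard sparsifiers send about $\omega d$ numbers per message, so this bound reaches $\epsilon T$ only after at least order $d/\epsilon^2$ bits have crossed each link. The same price is paid by the elementary method that cuts the horizon into $O(1/\epsilon^2)$ blocks and exchanges one uncompressed gradient per block. Existing lower bounds do not say whether this price is necessary, because they fix a worst-case compressor, a memoryless encoder or the times of communication. This leaves open the online counterpart of the question of \citet{tl}: \emph{over all protocols, how many bits does a given regret require?}

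\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Bits per learner for regret $\epsilon T$, up to logarithmic factors. ``Linear'' means linear losses on the unit ball. The row of \citet{ascent} counts bits per link.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Source}&\textbf{Losses}&\textbf{Adversary}&\textbf{Bits}\\
\midrule
Lower bound (Theorem~\ref{thm:low})&Linear&Oblivious&$d+\sqrt d/\epsilon$\\
Lower bound (Theorem~\ref{thm:ada})&Linear&Adaptive&$d/\epsilon^2$\\
\midrule
Blocked gradient descent&Convex&Adaptive&$d/\epsilon^2$\\
\citet{ascent}&Convex&Adaptive&$\rho^{-1/2}d/\epsilon^2$\\
\midrule
\textbf{This work} (Theorem~\ref{thm:lin})&Linear&Oblivious&$d+\sqrt d/\epsilon$\\
\textbf{This work} (Theorem~\ref{thm:cvx})&Convex&Oblivious&$d^{O(1)}+\sqrt d/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

Our method shares some features with Ascent-gossip \citep{ascent}. The latter keeps a public replica of a distributed state, transmits only differences, and repeats the compression of each difference until the error is small enough for a momentum step. Its analysis accounts for progress and compression error together. We move the compression of differences from the consensus recursion to the learning trajectory, where momentum plays a different role. Transmitting a difference $v$ of the cumulative gradient to the required accuracy takes about $d\norm v^2$ repetitions. Extrapolating along $v$ while it accumulates earns a profit proportional to $\norm v^2$. Hence a loss sequence that forces much more than $d$ repetitions leaves the learners \emph{ahead} of the best fixed decision, and they can afford to restart with half the step size. This happens only logarithmically often. The remaining cost, $\sqrt d/\epsilon$, comes from small differences, which are sent at random times. We call the method Remo-FTRL, for \underline{re}peated compression with \underline{mo}mentum.

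For general convex losses the state is a function, and we summarize its differences by their values at a few random points. Convexity implies that the best of these points beats exponential weights over all of $\K$ by an amount proportional to the spread of the values. The points therefore have to be replaced only after they have earned a profit, which leads to Remo-Hedge. Finally, we prove lower bounds that hold for all protocols. Table~\ref{tab} summarizes the results.

\section{Related Work}
We review the three closest lines of research. Appendix~\ref{app:rel} credits further tools.

\subsection{D-OCO with Compressed Communication}
\citet{choco} make gossip compatible with compression by transmitting differences from a replica, and \citet{huang} reduce the compression error by compressing residuals repeatedly. These techniques underlie the regret bounds of \citet{top}, \citet{zhou} and \citet{ascent}. See \citet{server} for the setting with a central server. The bound of \citet{ascent} matches the lower bound of \citet{top}, up to logarithms, when the compressor is given and only $\omega$ is known. We let the learners choose their messages freely and charge for the length.

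\subsection{Communication Complexity of Online Learning}
\citet{kanade} ask for the trade-off between regret and total communication with $K$ experts. They already use negative regret in rounds with much communication to offset losses in rounds with little. \citet{jia} and \citet{wz} give protocols whose cost has a term $K/\epsilon^2$, which is exponential in $d$ after discretizing a convex set. For convex losses, \citet{hoeven} study limited bits per gradient, and \citet{acharya} prove lower bounds when gradients are encoded one at a time. \citet{wan22} prove that $C$ communication rounds force regret $\Omega(T/\sqrt C)$. Their instance is built around the communication times, which in our protocols are random and unknown to the adversary.

\subsection{Lazy Online Learning}
A single learner can reach regret $\epsilon T$ with few changes of decision \citep{sherman}. \citet{agarwal} need $\tO(\sqrt d/\epsilon)$ changes, using the regularized Gibbs distribution that we also use. This does not give our bit bound: each new decision is a point of $\R^d$, and deciding when to move uses the global loss of every round.

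\section{Preliminaries}
\paragraph{Notation.} Let $\B$ be the Euclidean unit ball of $\R^d$ and $\Pi_\B$ the projection onto it. We take $n,T\ge2$ and put $\lambda=\ln(4ndT)$. A tilde hides powers of $\lambda$, and $c_0$ is a sufficiently large absolute constant.

\begin{assumption}[Communication]\label{a:com}
The graph is connected and known, and the learners share random coins. After each round they may send any number of nonempty bit strings along edges. A learner's actions depend only on the round, the coins, its own past losses, and the ordered list of messages it has received, each tagged with its sender and round. Local computation is free. The \emph{cost} of a protocol is the total number of bits sent.
\end{assumption}

\begin{assumption}[Domain and losses]\label{a:loss}
The set $\K\subseteq\B$ is a known convex body containing $0$. Each $f_{t,i}$ is convex and $1$-Lipschitz on $\K$, and is normalized so that $f_{t,i}(0)=0$.
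\end{assumption}

\begin{assumption}[Oblivious adversary]\label{a:obl}
All losses are fixed before the coins are drawn.
\end{assumption}

\paragraph{Remark.} If every learner holds a $k$-bit integer, then adding the integers up a spanning tree and passing the result down costs $O(n(k+\lambda))$ bits. A \emph{call} is this operation with $k=O(\lambda)$. Our protocols communicate only through such sums, so all learners play the same point.

The next lemma collects standard properties of the self-concordant barrier $-\ln(1-\norm w^2)$ and its conjugate. Parts (ii) and (iii) are the Taylor bound and the Dikin ellipsoid.

\begin{lemma}[\citealp{nn}]\label{lem:sc}
Let $\Phi(z)=\sup_{\norm w<1}\{\inner zw+\ln(1-\norm w^2)\}$, $H=\nabla^2\Phi(z)$ and $c=1+\sqrt{1+\norm z^2}$.
\begin{enumerate}
\item[(i)] $\nabla\Phi(z)=z/c$ and $H=(cI+zz^\top)^{-1}$.
\item[(ii)] If $e^\top He\le1/4$, then $\Phi(z+e)\le\Phi(z)+\inner{\nabla\Phi(z)}e+e^\top He$.
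\item[(iii)] If $v^\top H^{-1}v<1$, then $\nabla\Phi(z)+v\in\B$.
\end{enumerate}
\end{lemma}

For general losses we also need a sampler.

\begin{lemma}[\citealp{lv}; see also \citealp{kv}]\label{lem:lv}
There is a randomized algorithm with the following property. It receives $x_0$, $\varrho\ge2$, $\delta\in(0,1/2)$ and a membership oracle for a convex body $Q\subseteq\R^k$ that lies between the balls of radii $1$ and $\varrho$ around $x_0$. It makes at most $(k\ln(\varrho/\delta))^{O(1)}$ queries, and its output is within total variation $\delta$ of the distribution on $Q$ with density proportional to $e^{-x_k}$.
\end{lemma}

\section{Main Results}
We begin with the compression routine and the restart rule, then give the two online algorithms, and end with the lower bounds.

\subsection{Repeated Compression and Restarts}
Suppose that $v\in\R^d$ is an average of local vectors. For a shared uniform $\xi\in\{\pm1\}^d$, one call gives every learner $\mathcal C(v)=\inner\xi v\xi$, an unbiased estimate of $v$. Its error depends on $v$ and not on the local vectors, which may be much longer. Algorithm~\ref{alg:rc} repeats this compressor just often enough to meet a tolerance $\sigma$. We fix
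\begin{equation*}
M=1+\lceil\log_2T\rceil,\qquad \sigma=\frac1{16M},\qquad \chi=\frac{\sqrt{6d\lambda}}\sigma .
\end{equation*}

\begin{algorithm}[h]
\caption{$\RC(v,r)$}\label{alg:rc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a distributed vector $v$ and a public number $r\ge0$. Put $s=\chi r$
\STATE If $s\le1$, return $\mathcal C(v)/s$ with probability $s$, and otherwise return $0$ without communicating
\STATE If $s>1$, return the average of $\lceil s^2\rceil$ independent copies of $\mathcal C(v)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rc}
Algorithm~\ref{alg:rc} makes at most $1+s^2$ calls, and $s$ calls in expectation when $s\le1$. If $\norm v\le r\le\sigma$, its output $\hat v$ satisfies $\E[\hat v]=v$ and $\norm{\hat v}\le d\sigma$, and $\Pr(\norm{\hat v}>2\sigma)\le2de^{-3\lambda}$.
\end{lemma}

\paragraph{Remark.} Ascent-gossip compresses successive residuals, because its recursion needs a small relative error. Our momentum step needs no bias and only a small absolute error. We therefore average the repetitions, and can use far fewer than $d$ of them.

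A \emph{phase with budget $R$} is a protocol that starts at a given round and either runs through round $T$ or \emph{halts}. Let $\Reg$ be its regret over the rounds that it plays. The phase is \emph{valid} if, for every starting round and every loss sequence,
\begin{equation}\label{eq:valid}
\E\bigl[\Reg+2R\cdot\mathbf 1\{\text{the phase halts}\}\bigr]\le R .
\end{equation}
The \emph{restarted} protocol runs phases with budgets $\epsilon T,2\epsilon T,4\epsilon T,\dots$ and fresh coins. Once the budget reaches $T$, it plays $0$.

\begin{lemma}\label{lem:restart}
If the phases with budgets in $[\epsilon T,T)$ are valid and have expected cost at most $C$, then the restarted protocol has expected regret at most $\epsilon T$ and expected cost at most $C\lceil\log_2(1/\epsilon)\rceil$.
\end{lemma}

\subsection{Remo-FTRL}
Let $\K=\B$ and $f_{t,j}(w)=\inner{g_{t,j}}w$. Each learner first rounds the coordinates of $g_{t,j}$ toward zero to multiples of $1/(dT)$, and $g_t$ denotes the average of the rounded vectors. For budget $R$, set
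\begin{equation*}
\eta=4\lambda/R,\qquad E=\lceil32M\lambda/\sigma^2\rceil .
\end{equation*}

A phase consists of at most $E$ \emph{epochs}. At the start of an epoch, all learners know the replica $z=-\eta\sum g_t$, where the sum is over the earlier rounds of the phase. With $H=\nabla^2\Phi(z)$, let $W$ be $1.2H^{1/2}$ with its entries rounded to multiples of $1/(10dT)$. Number the rounds of the epoch from $1$, and define the rescaled differences
\begin{equation*}
x_t=-\eta Wg_t,\qquad X(I)=\sum_{t\in I}x_t .
\end{equation*}

For $0\le k<M$, the \emph{dyadic intervals} of level $k$ are $(a2^k,(a+1)2^k]$, $a=0,1,\dots$ Let $P_k(t)$ be the set of rounds before $t$ in the level-$k$ interval that contains $t$. In particular, $P_{M-1}(t)=[t-1]$. The momentum term is
\begin{equation}\label{eq:mom}
y_t=2X(P_{M-1}(t))+\frac2M\sum_{k=0}^{M-1}X(P_k(t)).
\end{equation}
The binary expansion of $t-1$ splits $[t-1]$ into at most $M$ dyadic intervals, and each $P_k(t)$ is a union of some of them. Replacing $X(I)$ by its compressed version $\hat X(I)$ for each of these intervals turns $y_t$ into a public vector $\hat y_t$.

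It remains to choose the norm bounds given to $\RC$. An interval is \emph{short} if $\chi\eta|I|\le1$, and then $r_I=\eta|I|$. Otherwise it is \emph{long}, and $r_I=\frac4{3\sqrt q}\norm{\Xi X(I)}$. Here $\Xi\in\{\pm1\}^{q\times d}$ is a uniform sign matrix drawn once per phase, and $q$ is a large constant multiple of $\lambda$.

\begin{algorithm}[h]
\caption{Remo-FTRL (one phase)}\label{alg:lin}
\begin{algorithmic}[1]
\STATE Set $z=0$
\FOR{epoch $=1,\dots,E$}
\STATE Compute $W$ from $z$ and set $Z=0$
\FOR{$t=1,2,\dots$}
\STATE Play $w_t=\Pi_\B(\nabla\Phi(z)+W^\top\hat y_t)$ and observe the local loss
\STATE Compute $r_I$ for each dyadic interval $I$ ending at $t$, and add $r_I^2$ to $Z$ if $I$ is long
\STATE If $Z>\sigma^2$, declare the epoch \emph{finished} and leave the inner loop
\STATE Set $\hat X(I)=\RC(X(I),r_I)$ for each dyadic interval $I$ ending at $t$
\ENDFOR
\STATE Bring $z$ up to date with $d$ calls
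\ENDFOR
\STATE Halt
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lin}
Let Assumptions~\ref{a:com}--\ref{a:obl} hold with $\K=\B$ and linear losses, and let $c_0\lambda^2/\sqrt T\le\epsilon\le1$. Restarted Remo-FTRL ensures $\E[\Reg(T,i)]\le\epsilon T$ for all $i$, at expected cost
\begin{equation*}
\tO\bigl(n(d+\sqrt d/\epsilon)\bigr).
\end{equation*}
\end{theorem}

\paragraph{Remark.} The first term of \eqref{eq:mom} makes up for the age of the replica. The second earns $\norm{X(I)}^2/M$, in rescaled units, on every dyadic interval. This is the quantity that determines the cost of $\RC$.

\paragraph{Remark.} The protocol can also be run when messages travel one edge per round. Algorithm~\ref{alg:lin} makes at most two successive batches of calls after each round, which take $O(D)$ rounds on a graph of diameter $D$. Group the rounds into blocks of that length, average the losses in each block, and run one copy on the odd blocks and another on the even blocks. This gives regret $O(\epsilon T)$ with the same cost bound, once $\epsilon$ exceeds a constant multiple of $\lambda^2\sqrt{D/T}$.

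\subsection{Remo-Hedge}
We now allow any $\K$ and any losses satisfying Assumption~\ref{a:loss}. For a large absolute constant $c_1$, chosen before $c_0$, set
\begin{equation*}
\beta=\frac{4d\lambda}R,\quad m=\lceil c_1\lambda\rceil,\quad \nu=c_1\sqrt{\frac\lambda d},\quad L=\Bigl\lfloor\frac1{100\beta\nu\ln m}\Bigr\rfloor,\quad\gamma=\frac1{2\nu L},\quad E=\lceil96d\lambda\rceil .
\end{equation*}
If $L=0$ for $R=\epsilon T$, the horizon is short and we run online gradient descent instead.

Let $F$ be the sum of the global losses of the phase so far. Each epoch starts by drawing a \emph{pool} $v_1,\dots,v_m$ from the density
\begin{equation*}
p_F(w)\propto\exp\bigl(-\beta F(w)-d\norm w^2/2\bigr),\qquad w\in\K .
\end{equation*}
No learner knows $F$, but the cost of sampling grows only polylogarithmically with $T$.

\begin{lemma}\label{lem:sample}
With $\tO(nd^{O(1)})$ bits, the learners can agree on a point whose law is within total variation $1/(3mT^2)$ of $p_F$.
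\end{lemma}

Each learner rounds $f_{t,j}(v_a)$ to a multiple of $\nu/(4T)$, and $\ell_t(a)$ denotes the average of the rounded values. Let $\hat G(a)$ be the sum of $\ell_t(a)$ over the completed blocks of the epoch. The \emph{spread} of $m$ numbers is their $\lceil m/2\rceil$-th smallest value minus their smallest value.

\begin{algorithm}[h]
\caption{Remo-Hedge (one phase)}\label{alg:cvx}
\begin{algorithmic}[1]
\FOR{epoch $=1,\dots,E$}
\STATE Draw $v_1,\dots,v_m$ independently by Lemma~\ref{lem:sample}, and set $\hat G=0$
\REPEAT
\STATE Start a block of $L$ rounds, set $\pi(a)\propto e^{-\gamma\hat G(a)}$, and pick a uniform round $\theta$ of the block
\STATE Play $\sum_a\pi(a)v_a$ through round $\theta$, then obtain $\ell_\theta$ with $m$ calls
\STATE Set $\pi'(a)=\pi(a)\bigl(1-(\ell_\theta(a)-\inner\pi{\ell_\theta})/\nu\bigr)$, or $\pi'=\pi$ if this has a negative entry
\STATE Play $\sum_a\pi'(a)v_a$ for the rest of the block, then update $\hat G$ with $m$ calls
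\UNTIL{the spread of $\hat G$ is at least $1/(2\beta)$, in which case the epoch is \emph{finished}}
\ENDFOR
\STATE Halt
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{a:com}--\ref{a:obl} hold, and let $c_0\lambda^2/\sqrt T\le\epsilon\le1$. Restarted Remo-Hedge ensures $\E[\Reg(T,i)]\le\epsilon T$ for all $i$, at expected cost
\begin{equation*}
\tO\bigl(n(\sqrt d/\epsilon+d^{O(1)})\bigr).
\end{equation*}
\end{theorem}

\paragraph{Remark.} The move from $\pi$ to $\pi'$ is the momentum step. Averaged over $\theta$, it extrapolates along the losses accumulated since the start of the block. A phase draws only $\tO(d)$ samples, however small $\epsilon$ is, and no smoothness is assumed.

\subsection{Lower Bounds}
Both bounds use linear losses on $\B$ and apply to every protocol allowed by Assumption~\ref{a:com}, including those that convey information by staying silent.

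\begin{theorem}\label{thm:low}
Let $1/\sqrt T\le\epsilon\le1/16$. If a protocol ensures $\E[\Reg(T,i)]\le\epsilon T$ for all $i$ on every fixed loss sequence, then on some fixed sequence its expected cost is
\begin{equation*}
\Omega\Bigl(n\Bigl(\frac d\lambda+\frac1\epsilon\sqrt{\frac d\lambda}\Bigr)\Bigr).
\end{equation*}
\end{theorem}

Call an adversary \emph{adaptive} if it sees the decisions of round $t$ before choosing the losses of that round.

\begin{theorem}\label{thm:ada}
Let $d\ge16\lambda$ and $1/\sqrt T\le\epsilon\le1/64$, and fix a learner $i$. If a protocol ensures $\E[\Reg(T,i)]\le\epsilon T$ against every adaptive adversary, then against one of them learner $i$ receives $\Omega(d/(\lambda\epsilon^2))$ bits in expectation. The same bound holds for deterministic protocols on fixed loss sequences.
\end{theorem}

\paragraph{Remark.} Theorems~\ref{thm:lin} and~\ref{thm:low} agree in $n$, $d$ and $\epsilon$, up to logarithms, on every connected graph. Theorem~\ref{thm:cvx} attains the same order, in the worst case over $\K$, when $1/\epsilon$ exceeds a fixed power of $d$. Taking $\epsilon=c_0\lambda^2/\sqrt T$ gives regret $\tO(\sqrt T)$ with $\widetilde\Theta(\sqrt{dT})$ bits per learner for long horizons. Theorem~\ref{thm:ada} shows that this saving needs both randomization and Assumption~\ref{a:obl}.

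\section{Conclusion and Future Work}
We have determined the bit complexity of decentralized online linear optimization on the ball up to logarithms, and that of D-OCO with arbitrary Lipschitz losses when $\epsilon$ is polynomially small in $d$. In both cases, momentum turns the differences that are costly to transmit into negative regret.

For nonlinear losses and larger $\epsilon$, the term $d^{O(1)}$ in Theorem~\ref{thm:cvx} is not matched by our lower bound, and we have not tried to optimize its exponent. The optimal logarithmic factors and the strongly convex case also remain open.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2008)]{ahr} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.
\bibitem[Acharya et~al.(2021)]{acharya} J.~Acharya, C.~Canonne, P.~Mayekar, and H.~Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? In \emph{NeurIPS}, 2021.
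\bibitem[Achlioptas(2003)]{ach} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem[Agarwal et~al.(2023)]{agarwal} N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Improved differentially private and lazy online convex optimization. arXiv preprint, 2023.
\bibitem[Bhaskara et~al.(2023)]{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala. Online learning and bandits with queried hints. In \emph{ITCS}, 2023.
\bibitem[Chan et~al.(2011)]{chan} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 2011.
\bibitem[Dwork et~al.(2010)]{dwork} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem[Gopi et~al.(2022)]{gopi} S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.
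\bibitem[Huang et~al.(2022)]{huang} X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In \emph{NeurIPS}, 2022.
\bibitem[Jia et~al.(2024)]{jia} Z.~Jia, Q.~Pang, T.~Tran, D.~Woodruff, Z.~Zhang, and W.~Zheng. Communication bounds for the distributed experts problem. In \emph{NeurIPS}, 2024.
\bibitem[Kalai and Vempala(2006)]{kv} A.~Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 2006.
\bibitem[Kanade et~al.(2012)]{kanade} V.~Kanade, Z.~Liu, and B.~Radunovi\'c. Distributed non-stochastic experts. In \emph{NIPS}, 2012.
\bibitem[Koloskova et~al.(2019)]{choco} A.~Koloskova, S.~Stich, and M.~Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. In \emph{ICML}, 2019.
\bibitem[Ledoux(2001)]{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
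\bibitem[Lov\'asz and Vempala(2006)]{lv} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 1990.
\bibitem[Nesterov and Nemirovskii(1994)]{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[Paouris and Valettas(2018)]{pv} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 2018.
\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math.}, 1973.
\bibitem[Sherman and Koren(2021)]{sherman} U.~Sherman and T.~Koren. Lazy OCO: Online convex optimization on a switching budget. In \emph{COLT}, 2021.
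\bibitem[Tsitsiklis and Luo(1987)]{tl} J.~Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 1987.
\bibitem[van~der Hoeven et~al.(2022)]{hoeven} D.~van~der Hoeven, H.~Hadiji, and T.~van Erven. Distributed online learning for joint regret with communication constraints. In \emph{ALT}, 2022.
\bibitem[Wan et~al.(2022)]{wan22} Y.~Wan, G.~Wang, W.-W. Tu, and L.~Zhang. Projection-free distributed online learning with sublinear communication complexity. \emph{JMLR}, 2022.
\bibitem[Wan et~al.(2024)]{wan24} Y.~Wan, T.~Wei, M.~Song, and L.~Zhang. Nearly optimal regret for decentralized online convex optimization. In \emph{COLT}, 2024.
\bibitem[Woodruff and Zhou(2026)]{wz} D.~Woodruff and S.~Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.
\bibitem[Yan et~al.(2013)]{yan} F.~Yan, S.~Sundaram, S.~Vishwanathan, and Y.~Qi. Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties. \emph{IEEE TKDE}, 2013.
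\bibitem[Yang et~al.(2026a)]{ascent} S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
\bibitem[Yang et~al.(2026b)]{top} S.~Yang, W.~Yang, W.~Jiang, and L.~Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026.
\bibitem[Yang et~al.(2026c)]{server} S.~Yang, D.-Y. Li, and L.~Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.
\bibitem[Yue et~al.(2023)]{core} P.~Yue et~al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint, 2023.
\bibitem[Zhou et~al.(2026)]{zhou} H.~Zhou, X.~Wang, C.~Yao, M.~Song, and Y.~Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.
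\end{thebibliography}

\appendix
\section{Additional Related Work}\label{app:rel}
Several components are borrowed. Compression by shared random projections appears in \citet{core}. Assembling prefix sums from noisy dyadic sums is the tree mechanism of \citet{dwork} and \citet{chan}. Playing inside a Dikin ellipsoid follows \citet{ahr}. The regularized Gibbs distribution and the use of its concentration come from \citet{gopi} and \citet{agarwal}. \citet{bhaskara} show that the best of a few probed experts can cancel the variance term of an online algorithm. The light lower tail of a convex function, which drives Lemma~\ref{lem:pool}, is studied by \citet{pv}.

\section{Proof of Theorems}
\subsection{Proof of Theorem~\ref{thm:lin}}
By Lemma~\ref{lem:restart}, it suffices to analyze one phase with $R\in[\epsilon T,T)$. Since $R\ge c_0\lambda^2\sqrt T$, we have $\eta\le1/4$, $2\eta T\le R/4$ and $R\ge14$.

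\paragraph{Rounding.} Rounding keeps $\norm{g_t}\le1$ and moves $g_t$ by at most $1/T$, so it changes the regret by at most $2$. Since $\norm z\le T$, Lemma~\ref{lem:sc}(i) gives $(2T)^{-2}I\preceq H\preceq I/2$. For every $u$ we thus have $\norm{(W-1.2H^{1/2})u}\le\norm u/(10T)\le0.2\norm{H^{1/2}u}$, and so
\begin{equation}\label{eq:W}
H\preceq W^\top W\preceq2H\preceq I .
\end{equation}
In particular, $\norm{x_t}\le\eta$. Up to a public factor, each communicated scalar is a sum of local integers with $O(\lambda)$ bits, so one call computes it exactly.

\paragraph{Norm estimates.} The vector $X(I)$ is determined by the first round of the epoch and the endpoints of $I$. It therefore belongs to a fixed set of at most $T^3$ vectors. For a fixed $v$, we have $\frac34\norm v\le\norm{\Xi v}/\sqrt q\le\frac32\norm v$ with probability $1-2e^{-\Omega(q)}\ge1-T^{-4}$ \citep{ach}. Hence, with probability at least $1-1/T$, every long interval satisfies
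\begin{equation}\label{eq:JL}
\norm{X(I)}\le r_I\le2\norm{X(I)} .
\end{equation}
Fix such a matrix $\Xi$. The epochs, the replicas and the halting decision are now deterministic, since they do not depend on the outputs of $\RC$. Every interval passed to $\RC$ satisfies $\norm{X(I)}\le r_I\le\sigma$. For long intervals this follows from $Z\le\sigma^2$, and for short ones from $r_I\le1/\chi$.

\paragraph{From actual to mean decisions.} Let $\tilde w_t=\nabla\Phi(z)+W^\top\hat y_t$ and $\bar w_t=\nabla\Phi(z)+W^\top y_t$. Lemma~\ref{lem:rc} gives $\E[\tilde w_t]=\bar w_t$. At most $M$ intervals enter $\hat y_t$, and $\norm{\hat y_t}\le4M\max_I\norm{\hat X(I)}$. Thus $\norm{\hat y_t}\le d$ always, and $\norm{\hat y_t}\le8M\sigma=1/2$ except with probability $2dMe^{-3\lambda}$. In the latter case \eqref{eq:W} yields $(W^\top\hat y_t)^\top H^{-1}W^\top\hat y_t\le2\norm{\hat y_t}^2<1$, so $w_t=\tilde w_t$ by Lemma~\ref{lem:sc}(iii). In every case $\norm{w_t-\tilde w_t}\le\norm{\hat y_t}\le d$. Consequently,
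\begin{equation}\label{eq:bias}
\sum_t\norm{\E[w_t]-\bar w_t}\le2d^2MTe^{-3\lambda}\le1 .
\end{equation}

\paragraph{One epoch.} Consider an epoch of length $\tau$, and write $u_t=-\eta g_t$ and $e=\sum_{t\le\tau}u_t$. For an interval $I$ of level $k$, expanding the square gives
\begin{equation*}
2\sum_{t\in I\cap[\tau]}\inner{X(P_k(t))}{x_t}=\norm{X(I\cap[\tau])}^2-\sum_{t\in I\cap[\tau]}\norm{x_t}^2 .
\end{equation*}
Let $\mathcal E$ be the sum of $\norm{X(I\cap[\tau])}^2$ over the dyadic intervals of all levels. By \eqref{eq:mom},
\begin{equation}\label{eq:gain}
\sum_{t\le\tau}\inner{y_t}{x_t}=\norm{We}^2+\frac{\mathcal E}M-2\sum_{t\le\tau}\norm{x_t}^2 .
\end{equation}
The set $[\tau-1]$ is a union of at most $M$ intervals that were passed to $\RC$. Hence $\norm{We}\le M\sigma+\eta\le1/2$, and $e^\top He\le\norm{We}^2\le1/4$. Lemma~\ref{lem:sc}(ii) and \eqref{eq:gain} now give
\begin{equation}\label{eq:epoch}
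\sum_{t\le\tau}\inner{\bar w_t}{u_t}=\inner{\nabla\Phi(z)}e+\sum_{t\le\tau}\inner{y_t}{x_t}\ge\Phi(z+e)-\Phi(z)+\frac{\mathcal E}M-2\eta^2\tau .
\end{equation}
If the epoch is finished, then $\mathcal E\ge Z/4>\sigma^2/4$ by \eqref{eq:JL}.

\paragraph{Validity.} Let $z^\star$ be the sum of $u_t$ over the phase, and let $N$ be the number of finished epochs. We have $\Phi(0)=0$. Taking $w=z^\star/(1+\norm{z^\star})$ in the definition of $\Phi$ shows that $\Phi(z^\star)\ge\norm{z^\star}-1-\ln(1+T)\ge\norm{z^\star}-\lambda$. Summing \eqref{eq:epoch} over the epochs, the regret of the points $\bar w_t$ is
\begin{equation*}
\frac1\eta\Bigl(\norm{z^\star}-\sum_t\inner{\bar w_t}{u_t}\Bigr)\le\frac\lambda\eta+2\eta T-\frac{N\sigma^2}{4M\eta}\le\frac R2-\frac{N\sigma^2R}{16M\lambda}.
\end{equation*}
If the phase halts, then $N=E$ and the subtracted term is at least $2R$. When \eqref{eq:JL} fails, $\Reg+2R\le4T$, so this event contributes at most $4$ to the expectation. Adding \eqref{eq:bias} and the rounding error, the left side of \eqref{eq:valid} is at most $R/2+7\le R$.

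\paragraph{Cost.} The following counts hold for every $\Xi$. Let $S=\chi\eta T=\tO(\sqrt d/\epsilon)$. The completed intervals of one level are disjoint, also across epochs. On each level the short intervals therefore use at most $\sum_I\chi\eta|I|\le S$ calls in expectation, and there are at most $S$ long intervals. A long interval uses $q$ calls for $r_I$, and at most $1+\chi^2r_I^2$ more if it is compressed. The terms $\chi^2r_I^2$ of the compressed long intervals sum to at most $\chi^2\sigma^2=6d\lambda$ in each epoch. The expected number of calls is thus at most
\begin{equation*}
MS(q+2)+E(6d\lambda+d)=\tO(\sqrt d/\epsilon+d),
\end{equation*}
and each call costs $O(n\lambda)$ bits.\qed

\subsection{Proof of Theorem~\ref{thm:cvx}}
If $L=0$ for $R=\epsilon T$, then $\sqrt T\le R=\tO(\sqrt d)$. Online gradient descent on the averaged subgradients, rounded as before, has regret $O(\sqrt T)\le\epsilon T$ and uses $dT=\tO(d^2)$ calls. Otherwise $L\ge1$ for every $R\in[\epsilon T,T)$, and
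\begin{equation}\label{eq:L}
\tfrac1{200}\le\beta\nu L\ln m\le\tfrac1{100}.
\end{equation}
We analyze one such phase with two lemmas. The first compares the algorithm with the best point of its pool. The second compares that point with exponential weights on $\K$.

\begin{lemma}\label{lem:inner}
Fix $\ell_1,\dots,\ell_\tau\in\R^m$ with $\max_a\ell_t(a)-\min_a\ell_t(a)\le\nu$ for all $t$. The weights $\pi_t$ used by lines 4--7 of Algorithm~\ref{alg:cvx} satisfy
\begin{equation*}
\E\sum_{t\le\tau}\inner{\pi_t}{\ell_t}\le\min_a\sum_{t\le\tau}\ell_t(a)+2\nu L\ln m+\frac{\nu\tau}{8L}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:pool}
Let $p$ be a log-concave density on $\K$, and let $G$ be convex and continuous on $\K$. Suppose that the empirical distribution function of $G(v_1),\dots,G(v_m)$ is uniformly within $0.01$ of $s\mapsto p(G\le s)$, and that the spread $\Delta$ of these values is at most $1/\beta$. Then
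\begin{equation*}
\min_aG(v_a)\le-\frac1\beta\ln\E_p\bigl[e^{-\beta G}\bigr]-\frac\Delta4 .
\end{equation*}
\end{lemma}

\paragraph{Good pools.} Condition on the first round of an epoch, and let $G_t$ be the sum of the global losses from that round through round $t$. Call the pool \emph{good} if, for every remaining round $t$,
\begin{enumerate}
\item[(a)] $|f_t(v_a)-\E_{p_F}f_t|\le\nu/4$ for all $a$, and
\item[(b)] the empirical distribution function of the values $G_t(v_a)$ is uniformly within $0.01$ of the distribution function of $G_t$ under $p_F$.
\end{enumerate}
The density $p_F$ is $d$-strongly log-concave, so a $1$-Lipschitz function deviates from its mean by more than $y$ with probability at most $2e^{-dy^2/2}$ \citep{ledoux}. For $m$ independent samples, the empirical distribution function errs by more than $y$ with probability at most $2e^{-2my^2}$ \citep{massart}. Together with Lemma~\ref{lem:sample}, the pool is bad with probability at most
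\begin{equation*}
2mTe^{-c_1^2\lambda/32}+2Te^{-m/5000}+\frac1{3T^2}\le\frac1{T^2}
\end{equation*}
when $c_1$ is large. Thus all pools are good with probability at least $1-1/T$. Condition on such pools. They determine the epochs and the halting decision, and the rounds $\theta$ remain independent and uniform.

\paragraph{One epoch.} Let $G$ be the total loss of an epoch of length $\tau$, and let $\Delta$ be the spread of the values $G(v_a)$. Rounding changes each cumulative value by at most $\nu/4$, and hence the spread by at most $\nu/2$. By (a), one block changes the true spread by at most $\nu L/2$. The stopping rule had not been met before the last block, so \eqref{eq:L} gives
\begin{equation*}
\beta\Delta\le\tfrac12+\tfrac12\beta\nu+\tfrac12\beta\nu L\le1 .
\end{equation*}
If the epoch is finished, then also $\beta\Delta\ge\frac12-\frac12\beta\nu\ge0.48$.

By (a), each $\ell_t$ has range at most $\nu$. Convexity of $f_t$, Lemma~\ref{lem:inner} and \eqref{eq:L} bound the expected loss of the epoch by
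\begin{equation*}
\min_aG(v_a)+\frac\nu2+2\nu L\ln m+\frac{\nu\tau}{8L}\le\min_aG(v_a)+\frac{0.025}\beta+\frac{\nu\tau}{8L}.
\end{equation*}
Define $\Psi(F)=-\frac1\beta\ln\int_\K e^{-\beta F(w)-d\norm w^2/2}\,dw$, so that $\Psi(F+G)-\Psi(F)=-\frac1\beta\ln\E_{p_F}[e^{-\beta G}]$. By (b) and Lemma~\ref{lem:pool}, the expected loss of the epoch is at most
\begin{equation}\label{eq:ep2}
\Psi(F+G)-\Psi(F)+\frac{\nu\tau}{8L}+\begin{cases}-1/(12\beta)&\text{if it is finished,}\\0.025/\beta&\text{otherwise.}\end{cases}
\end{equation}
Only the last epoch can be unfinished.

\paragraph{Validity.} Let $F^\star$ be the total loss of the phase and $w^\star$ its minimizer. The set $(1-\frac1T)w^\star+\frac1T\K$ lies in $\K$ and has volume $T^{-d}\mathrm{vol}(\K)$, and $F^\star\le F^\star(w^\star)+2$ on it. Therefore
\begin{equation*}
\Psi(F^\star)-\Psi(0)\le F^\star(w^\star)+2+\frac{d(1/2+\ln T)}\beta .
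\end{equation*}
With $N$ finished epochs, summing \eqref{eq:ep2} bounds the conditional expected regret by
\begin{equation*}
2+\frac{d\lambda}\beta+\frac{\nu T}{8L}-\frac N{12\beta}.
\end{equation*}
Here $d\lambda/\beta=R/4$. By \eqref{eq:L} and $R\ge c_0\lambda^2\sqrt T$,
\begin{equation*}
\frac{\nu T}{8L}\le25\beta\nu^2T\ln m=\frac{100c_1^2\lambda^2T\ln m}R\le\frac R4 .
\end{equation*}
If the phase halts, then $N/(12\beta)=E/(12\beta)\ge2R$. Bad pools contribute at most $4T\cdot\frac1T$. The left side of \eqref{eq:valid} is thus at most $R/2+6\le R$.

\paragraph{Cost.} The blocks tile the phase, so by \eqref{eq:L} there are at most $1+200\beta\nu T\ln m=\tO(\sqrt d/\epsilon)$ of them. Each uses $2m$ calls. The phase also draws at most $mE=\tO(d)$ samples. Lemmas~\ref{lem:restart} and~\ref{lem:sample} complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:low}}
The \emph{record} of a learner over some rounds is the ordered list of bits that it receives, each labeled with its round, its sender and whether it ends a message. With $A=4nT\le e^\lambda$, there are at most $A^k$ records of $k$ bits.

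Let $N=\lfloor(16\epsilon)^{-2}\rfloor\in[1,T]$ and $L=\lfloor T/N\rfloor\ge T/(2N)$. Form $N$ blocks of $L$ rounds, and give any remaining rounds zero loss. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. In block $b$, a fixed set of $\lceil n/2\rceil$ learners has loss $-\inner{v_b}w$ and the others have loss $0$. Fix one of the others, and let $\bar w_b$ be its average decision in block $b$.

By Khintchine's inequality, $\E\norm{\sum_bv_b}\ge d^{-1/2}\E\norm{\sum_bv_b}_1\ge\sqrt{N/2}$. At least half of the learners hold the loss, so the regret guarantee implies
\begin{equation*}
L\sqrt{N/2}-L\sum_b\E\inner{\bar w_b}{v_b}\le2\epsilon T\le4\epsilon NL\le\tfrac14L\sqrt N .
\end{equation*}
Hence
\begin{equation}\label{eq:corr}
\sum_b\E\inner{\bar w_b}{v_b}\ge0.45\sqrt N .
\end{equation}

Condition on the coins and on $v_1,\dots,v_{b-1}$. Then $\bar w_b$ is a fixed function of the learner's record in block $b$, whose length we call $k_b$. Let $w^0$ be the value of this function on the empty record, or $0$ if that record cannot occur. Since $\E[v_b]=0$, we may replace $\bar w_b$ by $\bar w_b-w^0$ in \eqref{eq:corr}. This vector vanishes when $k_b=0$.

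For a fixed $u$ with $\norm u\le2$, Hoeffding's inequality gives $\Pr(\inner u{v_b}>\sqrt{24k\lambda/d})\le e^{-3k\lambda}\le A^{-3k}$. Take a union bound over all nonempty records. Except with probability $\sum_{k\ge1}A^{-2k}\le2A^{-2}$, we have $\inner{\bar w_b-w^0}{v_b}\le\sqrt{24k_b\lambda/d}$. The inner product never exceeds $2$, so
\begin{equation*}
\E\inner{\bar w_b}{v_b}\le\sqrt{24\lambda/d}\;\E\sqrt{k_b}+4A^{-2}.
\end{equation*}
As $4NA^{-2}\le0.05$, \eqref{eq:corr} yields $\sum_b\E\sqrt{k_b}\ge\sqrt{Nd/(150\lambda)}$.

Let $C=\sum_b\E[k_b]$. Since $k_b$ is an integer, $\sum_b\E\sqrt{k_b}\le C$. By Cauchy--Schwarz, $\sum_b\E\sqrt{k_b}\le\sqrt{NC}$. Therefore
\begin{equation*}
C\ge\max\Bigl\{\sqrt{\frac{Nd}{150\lambda}},\ \frac d{150\lambda}\Bigr\}.
\end{equation*}
Every bit has one receiver, so these bounds add over the $\lfloor n/2\rfloor$ learners with zero loss. Since $N=\Omega(\epsilon^{-2})$, the claim holds on average over the losses, and hence for some fixed sequence.\qed

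\subsection{Proof of Theorem~\ref{thm:ada}}
Use blocks and random vectors $v_b$ as in the previous proof, now with $N=\lfloor(64\epsilon)^{-2}\rfloor$. Learner $i$ has zero loss. In round $t$ of block $b$, every other learner has loss $-\inner{u_t}w$, where $u_t=v_b-\Pi_tv_b$. Here $\Pi_t$ is the orthogonal projection onto the span of $w_i(t)$ and the sum of all $u_s$ from earlier blocks. Learner $i$ then suffers zero global loss, and each block sum $U_b=\sum_tu_t$ is orthogonal to the sum of the earlier ones. Thus
\begin{equation}\label{eq:orth}
\Reg(T,i)=\frac{n-1}n\Bigl\|\sum_bU_b\Bigr\|\ge\frac12\Bigl(\sum_b\norm{U_b}^2\Bigr)^{1/2}.
\end{equation}

Let $k=\lfloor d/(8\lambda)\rfloor-2\ge0$, so that $k+1\ge d/(24\lambda)$. Condition on the coins and the earlier blocks. The projection $\Pi_t$ is determined by $t$ and the record of learner $i$ so far in the block. Records of at most $k$ bits therefore give at most $2TA^k$ projections. Each has rank at most two, so Hoeffding's inequality gives $\Pr(\norm{\Pi v_b}^2>1/2)\le4e^{-d/8}$. The probability that this occurs for any of them is at most $A^{k+1}e^{-d/8}\le1/A\le1/4$.

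Call block $b$ \emph{good} if it occurs for none of them and $k_b\le k$. In a good block, $\inner{u_t}{v_b}=1-\norm{\Pi_tv_b}^2\ge1/2$ for every $t$, so $\norm{U_b}\ge L/2$.

Suppose that learner $i$ receives at most $N(k+1)/2$ bits in expectation. Then the number $Y$ of good blocks satisfies $\E[Y]\ge N-N/2-N/4=N/4$. By \eqref{eq:orth} and $\sqrt Y\ge Y/\sqrt N$,
\begin{equation*}
\E[\Reg(T,i)]\ge\frac L4\E\sqrt Y\ge\frac{L\sqrt N}{16}\ge\frac T{32\sqrt N}\ge2\epsilon T,
\end{equation*}
which is a contradiction. So it receives more than $N(k+1)/2=\Omega(d/(\lambda\epsilon^2))$ bits in expectation.

A deterministic protocol behaves in the same way when the realized losses are fixed in advance. Its regret guarantee therefore extends to this adversary, and some realized sequence forces the stated number of bits.\qed

\section{Proof of Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:rc}}
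The numbers of calls are immediate, and so is the case $r=0$. Unbiasedness follows from $\E[\xi\xi^\top]=I$. Since $\norm{\mathcal C(v)}\le dr$, we have $\norm{\hat v}\le d\max\{r,1/\chi\}\le d\sigma$.

Suppose that $s\le1$. Hoeffding's inequality gives $|\inner\xi v|\le r\sqrt{6\lambda}$ except with probability $2e^{-3\lambda}$, and then $\norm{\hat v}\le r\sqrt{6d\lambda}/s=\sigma$.

Suppose that $s>1$, and put $J=\lceil s^2\rceil$. For each coordinate $a$,
\begin{equation*}
\hat v_a-v_a=\frac1J\sum_{j=1}^J\sum_{a'\ne a}\xi_{j,a}\xi_{j,a'}v_{a'} .
\end{equation*}
For fixed $a$, the products $\xi_{j,a}\xi_{j,a'}$ are independent uniform signs. Hence
\begin{equation*}
\Pr\bigl(|\hat v_a-v_a|>\sigma/\sqrt d\bigr)\le2\exp\bigl(-J\sigma^2/(2dr^2)\bigr)\le2e^{-3\lambda}.
\end{equation*}
Outside the union of these $d$ events, $\norm{\hat v}\le\norm v+\sigma\le2\sigma$.\qed

\subsection{Proof of Lemma~\ref{lem:restart}}
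We show by downward induction over the budgets that the protocol, started at any round with budget $R$, has expected regret at most $R$ on the remaining rounds. For $R\ge T$ this holds because playing $0$ has regret at most $T$.

Let $R<T$. The regret over two consecutive periods is at most the sum of the two regrets. Given that the first phase halts at a certain round, the remaining losses are still fixed and the later coins are fresh. The continuation therefore has expected regret at most $2R$, and \eqref{eq:valid} gives the claim. At most $\lceil\log_2(1/\epsilon)\rceil$ phases communicate.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}
Let $\delta=1/(9mT^2)$, $V(w)=\beta F(w)+d\norm w^2/2$ and $\Gamma=\beta T+d$. Then $|V|\le\Gamma$ on $\K$, and $\ln\Gamma=O(\lambda)$. Draw a shared uniform $U\in[0,1]$, and define the convex body
\begin{equation*}
Q_U=\{(w,h):w\in\K,\ V(w)+U\le h\le\Gamma+3+\ln(1/\delta)\}.
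\end{equation*}
Under the density proportional to $e^{-h}$ on $Q_U$, the density of $w$ is proportional to $e^{-V(w)}$ times a factor in $[1-\delta,1]$. It is therefore within total variation $\delta$ of $p_F$.

By John's theorem, a public affine change of the variable $w$ places $\K$ between concentric balls of radii $1$ and $d$. The body $Q_U$ contains $\K\times[\Gamma+1,\Gamma+3]$. So Lemma~\ref{lem:lv} applies with $\varrho=d+2\Gamma+3+\ln(1/\delta)$ and a center that does not depend on $U$. It makes at most $J=\tO(d^{O(1)})$ queries. All learners run it with the shared coins, so only the answers require communication.

Fix the coins of the sampler. Its possible queries form a binary decision tree with fewer than $2^J$ nodes, and this tree does not depend on $U$. A node $(w,h)$ with $w\in\K$ satisfies $|V(w)+U-h|\le\delta2^{-J-1}$ with probability at most $\delta2^{-J}$. With probability at least $1-\delta$ no node does, and then evaluating $V(w)$ to accuracy $\delta2^{-J-1}$ answers every query correctly. One such evaluation is a sum of local integers with $O(J+\lambda)$ bits. The total cost is $O(nJ(J+\lambda))$, and the total error is at most $3\delta$.\qed

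\subsection{Proof of Lemma~\ref{lem:inner}}
Consider one block, possibly incomplete, with starting weights $\pi$ and total loss vector $h$. The range condition makes $\pi'$ a distribution, and $\inner{\pi'}{\ell_t}=\inner\pi{\ell_t}-\Cov_\pi(\ell_\theta,\ell_t)/\nu$. Each round of the block equals $\theta$ with probability $1/L$. The expected loss of the block is therefore
\begin{equation*}
\inner\pi h-\frac1{\nu L}\sum_{s<t}\Cov_\pi(\ell_s,\ell_t)=\inner\pi h-\gamma\Var_\pi(h)+\gamma\sum_t\Var_\pi(\ell_t).
\end{equation*}
We have $\gamma|h(a)-\inner\pi h|\le1/2$, and $e^y\le1+y+y^2$ for $y\le1$. Hence
\begin{equation*}
\inner\pi h-\gamma\Var_\pi(h)\le-\frac1\gamma\ln\sum_a\pi(a)e^{-\gamma h(a)} .
\end{equation*}
Over the blocks, the right side telescopes to
\begin{equation*}
-\frac1\gamma\ln\Bigl(\frac1m\sum_ae^{-\gamma\sum_t\ell_t(a)}\Bigr)\le\min_a\sum_t\ell_t(a)+2\nu L\ln m .
\end{equation*}
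Finally, $\gamma\Var_\pi(\ell_t)\le\gamma\nu^2/4=\nu/(8L)$ in each round.\qed

\subsection{Proof of Lemma~\ref{lem:pool}}
Let $\phi(s)=p(G\le s)$. The function $(w,s)\mapsto p(w)\mathbf 1\{G(w)\le s\}$ is log-concave, so its marginal $\phi$ is log-concave \citep{prekopa}. Put $s_0=\min_aG(v_a)$ and $s_1=s_0+\Delta$. The assumption on the empirical distribution gives
\begin{equation*}
\phi(s)\le0.01\ \text{ for }s<s_0,\qquad\phi(s)\le0.51\ \text{ for }s<s_1,\qquad\phi(s_1)\ge0.49 .
\end{equation*}
If $s<s'<s_0$ and $\phi(s)>0$, concavity of $\ln\phi$ yields
\begin{equation*}
\frac{\ln\phi(s')-\ln\phi(s)}{s'-s}\ge\frac{\ln\phi(s_1)-\ln\phi(s')}{s_1-s'}\ge\frac{\ln49}{s_1-s'} .
\end{equation*}
Now let $s'$ increase to $s_0$. If $\Delta=0$, this forces $\phi(s)=0$ for all $s<s_0$. Then $G\ge s_0$ almost surely and the claim follows.

If $\Delta>0$, it gives $\phi(s)\le0.01\cdot49^{-(s_0-s)/\Delta}$ for $s<s_0$. Put $x=\beta\Delta\in(0,1]$, and split the following integral at $s_0$ and $s_1$:
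\begin{equation*}
\E_p\bigl[e^{-\beta(G-s_0)}\bigr]=\int_\R\beta e^{-\beta(s-s_0)}\phi(s)\,ds\le\frac{0.01x}{\ln49-x}+0.51(1-e^{-x})+e^{-x}.
\end{equation*}
Since $1-e^{-x}\ge0.63x$ on $[0,1]$, the right side is at most $1+0.004x-0.3x\le e^{-x/4}$. Taking logarithms gives $-\frac1\beta\ln\E_p[e^{-\beta G}]\ge s_0+\Delta/4$.\qed

\end{document}
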